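# Design-based Lower Bounds for Inference in Complex Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a better estimator can achieve in an experiment for which no central limit theorem is available. We consider known two-arm designs, outcomes with bounded fourth moments, and intervals with uniform asymptotic coverage $1-\alpha$. We measure worst-case expected half-length in units of the standard error bound of Chang (2023).

For a design with the same first-order design matrix as Bernoulli randomization, the minimum over all procedures is exactly $\frac23\alpha^{-1/2}$ when $\alpha\le1/3$. For a design with treatment probability $1/3$ that also has the same second-order design tensor, it is of order $\alpha^{-1/4}$ as $\alpha\to0$. If treatment probabilities may vanish, the order $\alpha^{-1/r}$ given by $r$th moments is sharp for binary outcomes and every even $r$.

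For every $r$, we also give an $r$-wise independent design under which no estimator is asymptotically normal at all bounded populations with variance at most a constant multiple of that of inverse-probability weighting. This obstruction comes from effect heterogeneity. With constant effects and two spectral conditions on the design, a randomized regression adjustment has mixed normal limits and no larger asymptotic variance.

**Keywords:** Design-based inference, confidence intervals, minimax lower bounds, limited independence.

## 1. Introduction

Many experiments make the assignments of different units dependent. Design-based analysis holds the potential outcomes fixed and draws its conclusions from the known assignment mechanism. Chang (2023) develops this analysis for general designs using two summaries. The *first-order design matrix* $\Omega$ records the joint assignment probabilities of two units, and the *second-order design tensor* $\mathbf S$ records those of four. Norm conditions on these summaries yield $\sqrt n$-consistent estimators, consistent estimates of variance bounds, and adjustments that never increase the asymptotic variance.

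They do not yield normal critical values. Section 4.3 of Chang (2023) takes a critical value $q(\alpha)$ as given, and suggests Chebyshev's inequality when no central limit theorem (CLT) applies. At the 5% level this replaces 1.96 by 4.47.

Known examples show that the inverse-probability weighted (IPW) estimator can be far from normal. They do not show that long intervals are necessary, because the analyst knows the whole design and may use another estimator. For i.i.d. data this distinction is decisive. Chebyshev's order $\alpha^{-1/2}$ is sharp for the sample mean, yet other estimators attain $\sqrt{\log(1/\alpha)}$ (Devroye et al., 2016).

This paper makes three contributions. The first is a set of sharp lower bounds for *all* intervals. Let $q^*(\alpha)$ be the smallest worst-case expected half-length, in standard error units (Definition 1).

- A design with the Bernoulli $\Omega$ can have $q^*(\alpha)=\frac23\alpha^{-1/2}$ for $\alpha\le1/3$, even with constant effects (Theorem 1).
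- A design with the Bernoulli $\Omega$ and $\mathbf S$, and treatment probability $1/3$, can have $q^*(\alpha)\asymp\alpha^{-1/4}$ as $\alpha\to0$, even with binary outcomes (Theorem 2).
- For every even $r$ and small $\alpha$, a design with vanishing treatment probabilities can agree with stratified randomization on every $r$ units and have $q^*(\alpha)\asymp_r\alpha^{-1/r}$ for binary outcomes (Theorem 3).

The second contribution concerns limit laws. For every $r$, there is an $r$-wise independent design with treatment probability $1/2$ under which no estimator is asymptotically normal at all bounded populations with variance at most a constant multiple of the IPW variance (Theorem 4).

The third contribution identifies the cause. Suppose effects are constant, $\Omega$ has bounded spectral norm, and a fourth-order spectral quantity is $o(n)$. Then a randomized regression adjustment that uses no covariates makes normal critical values valid (Theorem 5). This covers the designs of Theorems 2 and 4, so those lower bounds are due to effect heterogeneity.

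### 1.1 Literature Review

Sums of $r$-wise independent variables can violate the CLT (Janson, 1988; Pruss, 1998), and Bun and Steinke (2014) study the tightness of tail bounds for such sums. Sävje, Aronow and Hudgens (2021, Proposition 11) show that Chebyshev's inequality can be asymptotically sharp for IPW under interference. Chen (2026) constructs a design with the pairwise inclusion probabilities of simple random sampling and a non-normal sample total, and conjectures that no finite order of inclusion probabilities determines the limit law. All of these results concern a specified statistic, whereas ours allow every estimator. Theorem 4 gives such a version of Chen's statement, with Bernoulli randomization as the reference design. Like Chen, we construct outcomes in Theorem 1 by prescribing the error at each possible assignment.

Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) prove design-based lower bounds for all estimators. Sandoval et al. (2026) construct nonasymptotic intervals and prove risk lower bounds with matching dependence on the sample size and treatment probability. These lower bounds concern mean squared error. In our examples IPW has exactly the mean squared error that it has under the reference design, so that criterion does not reveal the loss studied here.

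The upper bound in Theorem 1 is the randomized Chebyshev inequality of Ramdas and Manole (2023). Our contribution there is its exact optimality. The designs of Section 3 are classical linear codes (MacWilliams and Sloane, 1977; Carlet, Ding and Yuan, 2005). Constructing $r$-wise independent laws by matching moments is also standard (Benjamini, Gurel-Gurevich and Peled, 2012).

Theorem 5 combines three known ideas: the characteristic-function form of Stein's method (Tikhomirov, 1980), an energy-decreasing iteration (Frieze and Kannan, 1999), and added noise to control data reuse (Dwork et al., 2015).

Section 2 gives the setup and Section 3 introduces linear designs. Section 4 studies intervals and Section 5 studies asymptotic normality. Proofs are in the appendices.

## 2. Setup and Notations

Unit $i\in[n]$ has fixed potential outcomes $y_i(0),y_i(1)$ and a random assignment $D_i\in\{0,1\}$ with $\pi_i=\mathrm E D_i\in(0,1)$. The analyst knows the law of $D$ and observes $D$ and $Y_i=y_i(D_i)$. The target is
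$$\tau=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big).$$
Estimators and intervals are arbitrary measurable functions of the data and of independent auxiliary randomness. The lower bounds require no interference.

### 2.1 Notation

Write $\langle u,w\rangle=n^{-1}\sum_iu_iw_i$ and $\|u\|^2=n^{-1}\sum_i|u_i|^2$. The Euclidean, Frobenius and spectral norms are $|\cdot|_2$, $\|\cdot\|_F$ and $\sigma_{\max}(\cdot)$. Define
$$W_i=\frac{D_i}{\pi_i}-\frac{1-D_i}{1-\pi_i},\qquad m_i=(1-\pi_i)y_i(1)+\pi_iy_i(0),\qquad \xi(u)=\frac{W'u}{\sqrt n}.$$
The IPW estimator $\hat\tau^{\rm IPW}=\langle W,Y\rangle$ satisfies
$$\sqrt n(\hat\tau^{\rm IPW}-\tau)=\xi(m).\tag{1}$$
Let $\Sigma=\operatorname{Var}(W)$ and $V(u)=\langle u,\Sigma u\rangle$, so that $V(m)$ is the variance of (1).

The matrix $\Omega$ is the covariance matrix of the $2n$ variables $D_i/\pi_i$ and $(1-D_i)/(1-\pi_i)$. Hence $\sigma_{\max}(\Sigma)\le2\sigma_{\max}(\Omega)$.

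A design is *$r$-wise independent with probability $\pi$* if any $r$ assignments are i.i.d. Bernoulli$(\pi)$, where $\pi$ does not depend on $n$. For $r\ge2$ it has the Bernoulli $\Omega$, and for $r\ge4$ it also has the Bernoulli $\mathbf S$. Already for $r=2$, it satisfies the norm conditions on the design in Chang (2023); see Appendix D.

### 2.2 Asymptotic Schemes

A design is specified for infinitely many $n$, and limits are taken along those $n$. Populations need not be nested. Let $\mathcal Y$ be the class of populations with
$$\frac1n\sum_iy_i(a)^2\le1,\qquad\frac1n\sum_iy_i(a)^4\le4,\qquad a=0,1.$$
Its subclass $\mathcal Y^{\rm bin}$ has outcomes in $\{-1,1\}$. Its subclass $\mathcal Y^{\rm con}$ has $y_i(1)-y_i(0)$ constant in $i$. On $\mathcal Y$, Chang's worst-case variance bound is
$$\operatorname{Var}(\hat\tau^{\rm IPW})\le s_n^2:=2\sigma_{\max}(\Omega)/n.$$

**Definition 1.** Intervals $C_n$ are *honest* on a class $\mathcal A$ if $\limsup_n\sup_{y\in\mathcal A}\mathrm P_y(\tau\notin C_n)\le\alpha$. The *optimal critical value* of the design is
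$$q^*(\alpha,\mathcal A)=\inf_{(C_n)\text{ honest on }\mathcal A}\ \limsup_n\ \sup_{y\in\mathcal A}\frac{\mathrm E_y|C_n|}{2s_n}.$$

Lower bounds for a subclass also hold for $\mathcal Y$. Under Bernoulli randomization with fixed $\pi$, Lyapunov's CLT gives $q^*(\alpha,\mathcal Y)\le z_{1-\alpha/2}$, which is of order $\sqrt{\log(1/\alpha)}$.

## 3. An example: linear designs

Let $p$ be prime and let $G$ be a subspace of $\mathbb F_p^n$. The *linear design* draws $Z$ uniformly from $G$ and treats unit $i$ when $Z_i=0$. Below, $\operatorname{Tr}$ is the trace from $\mathbb F_n$ to $\mathbb F_p$. Appendix D verifies the independence properties.

**Example 1 (Hadamard).** Units are points of $\mathbb F_2^k$, and $G$ consists of the affine functions. The design is 3-wise independent with probability $1/2$.

**Example 2 (ternary quadratic).** Units are elements of $\mathbb F_n$ with $n=3^{k!}$. The space $G$ consists of the functions $\operatorname{Tr}(ax^2+bx)+c$ with $a,b\in\mathbb F_n$ and $c\in\mathbb F_3$. The design is 4-wise independent with probability $1/3$.

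**Example 3 (binary quadratic).** Units are points of $\mathbb F_2^k$ with $k$ even, and $G$ consists of the polynomials of degree at most two. The design is 7-wise independent with probability $1/2$.

**Example 4 (degree $r$).** Fix an odd $r\ge3$. Units are elements of $\mathbb F_n$ with $n=2^k$. The space $G$ consists of the functions $\operatorname{Tr}f(x)$ with $f\in\mathbb F_n[x]$ and $\deg f\le r$. The design is $(r+1)$-wise independent with probability $1/2$.

Two fixed binary populations cannot give a useful lower bound in these designs. If their effects differ by order $n^{-1/2}$, they differ in at least order $\sqrt n$ entries. By Chebyshev's inequality, all these entries go unobserved with probability $O(n^{-1/2})$.

We therefore use a large family in which the competing population changes with the assignment. For $v$ in a coset $v_0+G$, define
$$y_i^v(1)=2\cdot\mathbf 1\{v_i=0\}-1,\qquad y_i^v(0)=-1,$$
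and let $\tau(v)$ be the average effect. Under assignment $Z$, the populations $y^v$ and $y^{v+Z}$ produce identical data.

**Lemma 1.** Let $A,B\subset v_0+G$ have relative sizes $p_A,p_B>0$. Suppose $|\tau(v)-\tau(w)|\ge\Delta$ for all $v\in A$ and $w\in B$. If an interval $C$ has miscoverage at most $\alpha$ at every $y^v$ with $v\in v_0+G$, then for some $v\in A$,
$$\mathrm P_{y^v}(|C|\ge\Delta)\ge p_B(1-\alpha/p_A)-\alpha.$$

Thus a fraction $4\alpha$ of unusual populations can force a long interval with constant probability.

## 4. Confidence Intervals

### 4.1 The first-order design matrix

**Theorem 1.** Let $0<\alpha\le1/3$.

(i) Every design has $q^*(\alpha,\mathcal Y)\le\frac23\alpha^{-1/2}$.

(ii) In Example 1, $q^*(\alpha,\mathcal Y^{\rm con})=q^*(\alpha,\mathcal Y)=\frac23\alpha^{-1/2}$.

**Remark 1.** At the 5% level the optimal value is 2.98. Under Chang's norm conditions, the guaranteed expected half-length can therefore be reduced from Chebyshev's 4.47 to 2.98, and no further. The bound covers nonlinear estimators, estimated variances, and intervals obtained by inverting randomization tests.

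### 4.2 The second-order design tensor

Example 1 differs from Bernoulli randomization on sets of four units. The next theorem shows what can happen when that difference is removed.

**Theorem 2.**

(i) Every 4-wise independent design with probability $1/2$ or $1/3$ has $q^*(\alpha,\mathcal Y)\le(3/\alpha)^{1/4}$.

(ii) In Example 2, $q^*(\alpha,\mathcal Y^{\rm bin})\ge\alpha^{-1/4}/80$ for all $\alpha\le1/486$.

(iii) In Example 3, $q^*(\alpha,\mathcal Y^{\rm bin})\ge\exp\big(c\sqrt{\log(1/\alpha)}\big)$ for an absolute $c>0$ and all sufficiently small $\alpha$.

**Remark 2.** Example 2 and Bernoulli$(1/3)$ randomization have identical $\Omega$ and $\mathbf S$. Any guarantee based only on these objects must therefore allow half-lengths of order $\alpha^{-1/4}s_n$. Part (iii) shows that Gaussian order can also fail with equal allocation and 7-wise independence. The constants are not optimized, and these two lower bounds say nothing about the 5% level.

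### 4.3 Higher orders

Chang's inference theorem permits $\sigma_{\max}(\Omega)\to\infty$, provided that $\sigma_{\max}(\Omega)/n\to0$. In this regime we obtain the sharp exponent at every even order. The reference design has equal strata and treats one uniformly chosen unit per stratum, independently across strata.

**Theorem 3.** For every even $r\ge2$ there are $c_r,C_r,\alpha_r>0$ with the following property. For each $\alpha\le\alpha_r$ there is a design such that:

(i) the assignments of any $r$ units have the same joint law as in the reference design;

(ii) $\sigma_{\max}(\Omega)/n\to0$;

(iii) $c_r\alpha^{-1/r}\le q^*(\alpha,\mathcal Y^{\rm bin})\le C_r\alpha^{-1/r}$.

**Remark 3.** This design depends on $\alpha$, and its treatment probabilities vanish very quickly. We do not determine whether $\alpha^{-1/r}$ is sharp for $r\ge6$ when the treatment probability is fixed.

## 5. Asymptotic Normality and Model-Assisted Estimators

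The no-harm estimators of Chang (2023, Section 5.2) have asymptotic variance at most that of IPW. We ask whether any estimator can combine this property, even up to a constant, with asymptotic normality.

Let $\mathcal N(b)$ be the set of mixtures of the laws $N(0,v)$ with $0\le v\le b$. This set is convex and weakly compact. Let $\rho(P,P')=\sup_f|Pf-P'f|$, with the supremum over 1-Lipschitz $f:\mathbb R\to[0,1]$. This metric induces weak convergence.

**Definition 2.** An estimator $\hat\tau$ is *$K$-normal* on $\mathcal A$ if
$$\rho\Big(\operatorname{Law}\big(\sqrt n(\hat\tau-\tau)\big),\ \mathcal N\big(KV(m)\big)\Big)\to0$$
along every sequence of populations in $\mathcal A$ with $\liminf_nV(m)>0$.

Under Bernoulli randomization with fixed $\pi$, IPW is 1-normal on $\mathcal Y$.

### 5.1 Heterogeneous effects

**Theorem 4.** In Example 4, for any odd $r\ge3$ and any $K<\infty$, no estimator is $K$-normal on the populations with outcomes in $[-1,1]$.

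Thus agreement with Bernoulli randomization up to any fixed order does not guarantee a CLT for any no-harm estimator.

### 5.2 Constant effects

Define
$$\Lambda_n=\sup\{\operatorname{Var}(W'AW):A\in\mathbb R^{n\times n},\ \|A\|_F\le1\}.$$
This is the largest eigenvalue of the covariance matrix of the products $W_iW_j$. Like $\mathbf S$, it depends only on the joint probabilities of four units.

We construct a generalized regression estimator $\langle W,Y-f\rangle$ whose imputation $f$ removes the part of $m$ responsible for non-normality. For $u\in\mathbb R^n$, let
$$R(u)=\mathrm E\big[(\sqrt n\,W-\mathrm i\Sigma u)e^{\mathrm i\xi(u)}\big]\in\mathbb C^n.$$
The expectation is over a fresh draw from the design, so $R$ is a known function. If $\xi(u)$ were normal, $\langle R(tu),u\rangle$ would vanish for all $t$. Otherwise, $R(tu)$ is correlated with $u$ for some $t$ and can serve as a covariate. When $\Lambda_n=o(n)$, this covariate can be recovered from a very noisy copy of $u$ (Lemma 3).

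Fix $\epsilon\in(0,1)$ and $\kappa\ge\max\{1,\sup_n\sigma_{\max}(\Sigma)\}$. Put
$$\bar\lambda=\frac{\operatorname{tr}\Sigma}{n},\qquad H=\Sigma+\epsilon I,\qquad\eta=\frac{\epsilon^5}{18\kappa^3},\qquad J=\Big\lceil\frac{4\kappa}{\eta\epsilon^3}\Big\rceil,$$
$$g_\sigma(x)=\operatorname{Re}\int_{-1/\epsilon}^{1/\epsilon}e^{t^2\sigma^2\bar\lambda}\ \overline{\langle R(tx),x\rangle}\ R(tx)\,dt.$$

**Algorithm 1.**

1. Compute $\hat m_i=Y_i+\hat\tau^{\rm IPW}(1-\pi_i-D_i)$.
2. Draw $\gamma\sim N(0,I_n)$. Set $\sigma=1/\epsilon$ and $x_0=\hat m+\sigma\gamma$.
3. Iterate $x_{j+1}=x_j-\eta H^{-1}g_\sigma(x_j)$.
4. Draw $j^*$ uniformly from $\{0,\dots,J-1\}$. Set $f=x_0-x_{j^*}$ and output $\hat\tau_\epsilon=\langle W,Y-f\rangle$.

**Theorem 5.** Suppose $\sigma_{\max}(\Omega)=O(1)$ and $\Lambda_n=o(n)$. There is a sequence $\epsilon_n\to0$, not depending on the outcomes, such that
$$\sup_{y\in\mathcal Y^{\rm con}}\rho\Big(\operatorname{Law}\big(\sqrt n(\hat\tau_{\epsilon_n}-\tau)\big),\ \mathcal N\big(V(m)\big)\Big)\to0.$$
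In particular, this estimator is 1-normal on $\mathcal Y^{\rm con}$, and $q^*(\alpha,\mathcal Y^{\rm con})\le z_{1-\alpha/2}$ for every $\alpha\in(0,1)$.

**Remark 4.** The condition $o(n)$ cannot be relaxed to $O(n)$. Bounded $\sigma_{\max}(\Omega)$ already implies $\Lambda_n=O(n)$, so Theorem 1 would be a counterexample. Every 4-wise independent design has $\Lambda_n=O(1)$. Appendix D checks both facts. In Example 2, allowing heterogeneous effects therefore raises the optimal critical value from at most $z_{1-\alpha/2}$ to order $\alpha^{-1/4}$.

**Remark 5.** Theorem 5 establishes attainability. It provides neither a convergence rate nor a practical choice of $\epsilon_n$.

## Appendix A. Auxiliary Lemmas

**Proof of Lemma 1.** Draw $v,w$ independently and uniformly from $v_0+G$, and set $Z=w-v$. Then $Z$ is uniform on $G$. It is independent of $v$, and it is also independent of $w$.

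Treated units have $v_i=w_i$, so $y^v$ and $y^w$ produce the same interval $C$. The coverage guarantee gives
$$\mathrm P(v\in A,\ \tau(v)\notin C)\le\alpha p_A,\qquad\mathrm P(w\in B,\ \tau(w)\notin C)\le\alpha p_B.$$
Hence $\mathrm P(v\in A,\ |C|\ge\Delta)\ge p_Ap_B-\alpha p_A-\alpha p_B$. Divide by $p_A$. ∎

**Lemma 2.** For each $r\ge1$ there is $b_r\in(0,1/2]$ with the following property. Fix $t\ge1$, and let $\nu_1$ be the law of $J$ independent signs with mean $t/\sqrt J$. For all large $J$, there is a law $\nu\ge b_rt^{-r}\nu_1$ on $\{-1,1\}^J$ under which any $r$ coordinates are independent fair signs.

*Proof.* Let $\nu_0$ be uniform, $\psi(u)=J^{-1/2}\sum_lu_l$ and $\beta=b_rt^{-r}$. Choose a polynomial $P$ of degree at most $r$ such that
$$\mathrm E_{\nu_0}\big[P(\psi)\psi^j\mathbf 1\{|\psi|\le1\}\big]=\beta\big(\mathrm E_{\nu_0}\psi^j-\mathrm E_{\nu_1}\psi^j\big),\qquad j=0,\dots,r.$$
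By the CLT, the matrix of this linear system converges to a positive definite matrix depending only on $r$. Under $\nu_0$ and $\nu_1$, the moments of $\psi$ converge to those of $N(0,1)$ and $N(t,1)$. The right side is therefore eventually bounded by $b_r$ times a constant depending only on $r$.

For small $b_r$ and large $J$, the solution exists and satisfies $|P|\le1/2$ on $[-1,1]$. Then
$$\nu=\beta\nu_1+\big(1-\beta+P(\psi)\mathbf 1\{|\psi|\le1\}\big)\nu_0$$
is an exchangeable probability law with $\nu\ge\beta\nu_1$. It gives $\psi$ the same first $r$ moments as $\nu_0$.

On the cube, the $j$th elementary symmetric polynomial is a polynomial of degree $j$ in $\psi$. It therefore has $\nu$-mean zero for $1\le j\le r$. By exchangeability, so does every product of $j$ distinct coordinates. ∎

**Lemma 3.** Suppose $\sigma_{\max}(\Sigma)\le\kappa$.

(i) For $u,w\in\mathbb R^n$,
$$\|R(u)\|\le\sqrt\kappa+\kappa\|u\|,\qquad\|R(u)-R(w)\|\le(2\kappa+\kappa^{3/2}\|u\|)\|u-w\|.$$

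(ii) Let $u$ be nonrandom, $\|u\|\le b$, $|s|\le b$ and $\gamma\sim N(0,I_n)$. For a constant $C$ depending only on $\kappa$ and $b$,
$$\mathrm E\big\|R(u+s\gamma)-e^{-s^2\bar\lambda/2}R(u)\big\|^2\le C(1+\Lambda_n)/n.$$

*Proof.* For a complex random variable $X$, duality and Cauchy–Schwarz give
$$\|\mathrm E[\sqrt nWX]\|^2=|\mathrm E[WX]|_2^2\le\kappa\,\mathrm E|X|^2,\qquad\|\mathrm E[(WW'-\Sigma)X]\|_F^2\le\Lambda_n\mathrm E|X|^2.\tag{2}$$
Part (i) follows from (2) and $\mathrm E|e^{\mathrm i\xi(u)}-e^{\mathrm i\xi(w)}|^2\le\kappa\|u-w\|^2$.

For (ii), the Jacobian of $R$ is
$$\nabla R(u)=\mathrm i\,\mathrm E\big[(WW'-\Sigma)e^{\mathrm i\xi(u)}\big]+n^{-1/2}\,\Sigma u\ \mathrm E\big[W'e^{\mathrm i\xi(u)}\big].$$
By (2), $\|\nabla R(u)\|_F^2\le2\Lambda_n+2\kappa^3\|u\|^2$. The Gaussian Poincaré inequality $\operatorname{Var}h(\gamma)\le\mathrm E|\nabla h(\gamma)|_2^2$, applied to each coordinate, yields
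$$\mathrm E\|R(u+s\gamma)-\mathrm ER(u+s\gamma)\|^2\le\frac{2s^2}{n}\big(\Lambda_n+\kappa^3(\|u\|^2+s^2)\big).$$

Integrating over $\gamma$ first gives
$$\mathrm ER(u+s\gamma)=\mathrm E\Big[\big(\sqrt nW-\mathrm i\Sigma u+s^2n^{-1/2}\Sigma W\big)e^{\mathrm i\xi(u)-s^2\|W\|^2/2}\Big].$$
By (2), the third term has norm at most $s^2\kappa^{3/2}/n$. Also $\mathrm E\|W\|^2=\bar\lambda$ and $\operatorname{Var}\|W\|^2\le\Lambda_n/n$. Replacing $\|W\|^2$ by $\bar\lambda$ in the first two terms therefore changes their sum, in norm, by at most
$$\tfrac12s^2(\sqrt\kappa+\kappa\|u\|)\sqrt{\Lambda_n/n}.$$
After this replacement their sum is $e^{-s^2\bar\lambda/2}R(u)$. ∎

## Appendix B. Proofs for the results in Section 4

### B.1 Proof of Theorem 1

**(i)** Following Ramdas and Manole (2023), draw $U$ uniformly on $[0,1]$ and report $\hat\tau^{\rm IPW}\pm s_n\sqrt{U/\alpha}$. The miscoverage is
$$\mathrm E\min\{1,\ \alpha(\hat\tau^{\rm IPW}-\tau)^2/s_n^2\}\le\alpha,$$
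and $\mathrm E\sqrt U=2/3$.

**(ii)** Here $s_n=2/\sqrt n$. Write $\chi_u(x)=(-1)^{u\cdot x}$. Then $2D-1=\varepsilon\chi_{u^*}$, where the sign $\varepsilon$ and the vector $u^*\in\mathbb F_2^k$ are independent and uniform.

*The prior.* Fix $0<t<\alpha^{-1/2}$ and $L>t$. Let
$$\mu=(1-3\alpha)\delta_0+3\alpha\operatorname{Unif}[-t,t].$$
Independently draw $\theta\sim\operatorname{Unif}[-L,L]$ and $\zeta_u\sim\mu$ for $u\in\mathbb F_2^k$. Set
$$m=n^{-1/2}\sum_u\zeta_u\chi_u,\qquad y(1)=m+\theta/\sqrt n,\qquad y(0)=m-\theta/\sqrt n.$$
The effect is constant and equals $s_n\theta$.

By orthogonality, $\|m\|^2=n^{-1}\sum_u\zeta_u^2\to\alpha t^2<1$ in probability. For $x\ne x'$, symmetry of $\mu$ shows that $(m_x,m_{x'})$ has the law of $(A_n+B_n,A_n-B_n)$. Here $A_n$ and $B_n$ are independent, and each is $n^{-1/2}$ times a sum of $n/2$ independent draws from $\mu$.

This pair converges, with all moments, to two independent $N(0,\alpha t^2)$ variables. Hence $n^{-1}\sum_xm_x^4$ has vanishing variance and mean tending to $3\alpha^2t^4<4$. The population belongs to $\mathcal Y^{\rm con}$ with probability tending to one.

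*Reduction to one observation.* We have $Y=m+\theta\varepsilon\chi_{u^*}/\sqrt n$. The data are thus equivalent to
$$X=\theta+\varepsilon\zeta_{u^*}\qquad\text{and}\qquad\mathcal O=\big(u^*,\varepsilon,(\zeta_u)_{u\ne u^*}\big).$$
Include the auxiliary randomness in $\mathcal O$. Then $\theta$, $X-\theta$ and $\mathcal O$ are independent, and $X-\theta\sim\mu$.

Given honest intervals, put $C'=(C_n/s_n)\cap[-L,L]$ and $\ell(x)=\mathrm E|C'(x,\mathcal O)|$. Under the prior,
$$\mathrm P(\theta\notin C')\le\alpha+o(1),\qquad\mathrm E|C'|\le\sup_{y\in\mathcal Y^{\rm con}}\mathrm E_y|C_n|/s_n+o(1).$$

*The length bound.* The density of $X$ equals $1/(2L)$ on $|x|\le L-t$. Conditional on the uniform component of $\mu$, the pair $(\theta,X)$ has density $1/(4Lt)$ on $\{|\theta|\le L,\ |x-\theta|\le t\}$. The conditional coverage is therefore at most
$$\frac1{4Lt}\int_{|x|\le L+t}\min\{\ell(x),2t\}\,dx\le\frac{\mathrm E|C'|}{2t}+\frac{2t}L.$$
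This component has probability $3\alpha$, so its conditional coverage must be at least $2/3-o(1)$. Consequently,
$$q^*(\alpha,\mathcal Y^{\rm con})\ge t\Big(\frac23-\frac{2t}L\Big).$$
Let $L\to\infty$ and then $t\uparrow\alpha^{-1/2}$. ∎

### B.2 Proof of Theorem 2

**(i)** The fourth cumulant of Bernoulli$(\pi)$ is negative for $\pi\in\{1/2,1/3\}$. By 4-wise independence, $\mathrm E\xi(m)^4\le3V(m)^2\le3n^2s_n^4$. Apply Markov's inequality.

For the lower bounds, let $\omega$ be a primitive $p$th root of unity and put $F(v)=n^{-1/2}\sum_x\omega^{v(x)}$. Since $\tau(v)=(2/n)\#\{x:v(x)=0\}$,
$$\tau(v)=1+\frac{F(v)}{\sqrt n}\quad(p=2),\qquad\tau(v)=\frac23+\frac{4\operatorname{Re}F(v)}{3\sqrt n}\quad(p=3).\tag{3}$$

**(ii)** Here $s_n^2=5/n$. Let $Q$ be the largest power of 3 with $Q^2\le1/(6\alpha)$. Then $Q\ge9$ and $\sqrt Q>(54\alpha)^{-1/4}$.

Because $n=3^{k!}$, the field $\mathbb F_n$ contains $\mathbb F_Q$ for all large $k$. Let $T:\mathbb F_n\to\mathbb F_Q$ and $T_0:\mathbb F_Q\to\mathbb F_3$ be the traces, so that $\operatorname{Tr}=T_0\circ T$. Take $v_0(x)=-T_0(T(x)^2)$. A uniform element of $v_0+G$ is
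$$v(x)=\operatorname{Tr}(ax^2+bx)-T_0(T(x)^2)+c,$$
with $a,b,c$ independent and uniform. Direct expansion gives
$$v(x+h)-v(x)=v(h)-v(0)+2\operatorname{Tr}\big(x(ah-T(h))\big).$$

Let $N_a=\{h:ah=T(h)\}$. For $h\in N_a$, we have $T(ah^2)=T(h)^2$, and so $v(h)-v(0)=\operatorname{Tr}(bh)$. Summing over $x$ yields
$$|F(v)|^2=\sum_{h\in N_a}\omega^{\operatorname{Tr}(bh)}.$$
Given $a$, this equals $|N_a|$ with probability $1/|N_a|$ and equals zero otherwise.

Suppose $a\ne0$. The elements of $N_a$ are the points $\lambda/a$ with $\lambda\in\mathbb F_Q$ and $\lambda=\lambda T(1/a)$. Thus $|N_a|=Q$ if $T(1/a)=1$, and $|N_a|=1$ otherwise. Exactly $n/Q$ nonzero values of $a$ satisfy $T(1/a)=1$. It follows that
$$\mathrm P(|F|^2=Q)\ge Q^{-2},\qquad\mathrm P(|F|\le1)\ge1-Q^{-2}-n^{-1}.$$

Varying $c$ rotates $F$ through the cube roots of unity. At least two of the three rotations satisfy $|\operatorname{Re}F|\ge|F|/2$. Define
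$$A=\{|\operatorname{Re}F|\ge\sqrt Q/2\},\qquad B=\{|F|\le1\}.$$
Then $p_A\ge\frac23Q^{-2}\ge4\alpha$ and $p_B\ge80/81-o(1)$. Since $\sqrt Q/2-1\ge\sqrt Q/6$, equation (3) allows $\Delta=2\sqrt Q/(9\sqrt n)$.

Apply Lemma 1 with miscoverage $\alpha+o(1)$. For all large $n$, some binary population has $\mathrm P(|C_n|\ge\Delta)\ge0.7$. Therefore
$$q^*(\alpha,\mathcal Y^{\rm bin})\ge\frac{0.7\sqrt Q}{9\sqrt5}\ge\frac{\alpha^{-1/4}}{80}.$$

**(iii)** Take $v_0=0$. For uniform $v\in G$, write $v(x+z)-v(x)=v(z)-v(0)+x'Mz$. Then $M$ is a uniform alternating matrix over $\mathbb F_2$, and
$$F(v)^2=\sum_{z\in\ker M}(-1)^{v(z)-v(0)}.$$
Given $M$, the exponent is a uniform linear function on $\ker M$.

Fix an even $h<k$. The leading principal block of $M$ of size $k-h$ is nonsingular with probability
$$\prod_{j=1}^{(k-h)/2}(1-2^{1-2j})>0.4.$$
Given this block and the off-diagonal block, the Schur complement is a uniform alternating $h\times h$ matrix. It vanishes with probability $2^{-h(h-1)/2}$. In that case $\dim\ker M=h$, and $F^2=2^h$ with probability $2^{-h}$.

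Thus $A=\{F^2=2^h\}$ has $p_A\ge0.4\cdot2^{-h(h+1)/2}$. Since $\mathrm EF^2=1$, the set $B=\{|F|\le2\}$ has $p_B\ge3/4$.

Choose the largest even $h$ with $0.4\cdot2^{-h(h+1)/2}\ge4\alpha$. Then $h\sim\sqrt{2\log_2(1/\alpha)}$. For small $\alpha$, Lemma 1 gives length at least $(2^{h/2}-2)/\sqrt n$ with probability at least $1/2$ at some binary population. As $s_n=2/\sqrt n$, we obtain $q^*(\alpha,\mathcal Y^{\rm bin})\ge(2^{h/2}-2)/8$. ∎

### B.3 Proof of Theorem 3

Let $\alpha\le b_r/4$ and $t=(b_r/(4\alpha))^{1/r}$. For large $J$, Lemma 2 supplies an $r$-wise independent law $\nu\ge4\alpha\nu_1$.

*The design.* Set $d=4^J$ and $M=2^d$. There are $J$ strata, each with $M$ units labelled by $x\in\{-1,1\}^d$. Draw a $J\times d$ matrix $X$ with independent columns of law $\nu$. In stratum $l$, treat the unit whose label is row $l$ of $X$.

Any $r$ rows are independent and uniform, which proves (i). Within a stratum, $\Omega$ is the Kronecker product of $ww'$ and $MI-\mathbf 1\mathbf 1'$, where $w=(1,-1/(M-1))'$. Hence $\sigma_{\max}(\Omega)=M(1+(M-1)^{-2})$ and $s_n^2\sim2/J$. This proves (ii).

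*Upper bound.* For binary outcomes, IPW is an average of $J$ variables in $[-2,2]$ that are $r$-wise independent. Its $r$th central moment is the same as under full independence, and so is $O_r(J^{-r/2})$. Apply Markov's inequality.

*Lower bound.* Set all control outcomes to $-1$. The data then consist of $X$ and the vector $u\in\{-1,1\}^J$ of treated outcomes. Consider two priors.

Under the first, draw $j$ uniformly from $[d]$ and set $y_{l,x}(1)=x_j$. Then $\tau=1$. Given $X$, the vector $u$ has the empirical law of the columns of $X$. Its expected total variation distance from $\nu$ is at most
$$\frac12\sum_u\sqrt{\nu(u)/d}\le\frac12\sqrt{2^J/d}\to0.$$
The data law is therefore within $o(1)$ of $\operatorname{Law}(X)\otimes\nu$.

Under the second prior, all treated potential outcomes are independent signs with mean $t/\sqrt J$. The data law is exactly $\operatorname{Law}(X)\otimes\nu_1$. Since $n/J\to\infty$, we have $\tau\ge1+t/(2\sqrt J)$ with probability tending to one.

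Honesty under the first prior and $\nu\ge4\alpha\nu_1$ imply that, under the second prior, $\mathrm P(1\notin C_n)\le1/4+o(1)$. So $C_n$ contains both $1$ and $\tau$ with probability at least $3/4-\alpha-o(1)$. For large $n$, its length is at least $t/(2\sqrt J)$ with probability at least $1/2$. Hence $q^*(\alpha,\mathcal Y^{\rm bin})\ge t/(8\sqrt2)$. ∎

## Appendix C. Proofs for the results in Section 5

### C.1 Proof of Theorem 4

Let $v$ be uniform on $G$, independently of $Z$, and let $F(v)=n^{-1/2}\sum_x(-1)^{v(x)}$. By 4-wise independence, $\mathrm EF(v)^2=1$ and $\mathrm EF(v)^4\le3$.

Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38) states that, for $f\in\mathbb F_n[x]$ of odd degree $r$,
$$\Big|\sum_x(-1)^{\operatorname{Tr}f(x)}\Big|\le(r-1)\sqrt n.$$
Thus $|F(v)|\le r-1$ with probability at least $1-1/n$. Along a subsequence, $F(v)$ converges in law to some $\mu$ with bounded support and second moment one. The only centered normal mixture with bounded support is $\delta_0$. Hence $\mu\notin\mathcal N(b)$ for every $b$.

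Suppose $\hat\tau$ is $K$-normal. Fix $0<\lambda\le1/4$, put $g=(-1)^v$, and consider two random populations:
$$\text{I: }\ y(1)=y(0)=\lambda+g/2;\qquad\text{II: }\ y(1)=\lambda+g/2,\quad y(0)=\lambda-g/2.$$
The observed outcomes are $\lambda+(-1)^v/2$ and $\lambda+(-1)^{v+Z}/2$, respectively. Since $(Z,v)$ and $(Z,v+Z)$ have the same law, so do the data under I and II. In particular, $T_n=\sqrt n(\hat\tau-\hat\tau^{\rm IPW})$ has the same law under both.

Definition 2 holds along every sequence of codewords, and hence uniformly over $v$. Under II, $V(m)=4\lambda^2$. Using (1) and $K$-normality,
$$\mathrm E\min\{|T_n|,1\}\le2\lambda\sqrt K+2\lambda+o(1).$$

Under I, $1/4\le V(m)\le9/4$, and
$$\sqrt n(\hat\tau-\tau)=F(v+Z)+2\lambda F(Z)+T_n.$$
By $K$-normality and convexity, the law of the left side is within $o(1)$ of $\mathcal N(9K/4)$. Passing to the subsequence gives
$$\rho\big(\mu,\mathcal N(9K/4)\big)\le2\lambda(\sqrt K+2).$$
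Let $\lambda\downarrow0$. Since $\mathcal N(9K/4)$ is closed, it contains $\mu$, a contradiction. ∎

### C.2 Proof of Theorem 5

Fix $\epsilon$. All $o_p(1)$ terms below are uniform over $\mathcal Y^{\rm con}$. On this class $\|m\|^2\le2$, and by (1),
$$\sqrt n(\hat\tau_\epsilon-\tau)=\xi(m-f).$$

*Step 1: a deterministic iteration.* Define $u_0=m$ and $u_{j+1}=u_j-\eta H^{-1}g_0(u_j)$. Put
$$\delta(t,u)=\langle R(tu),u\rangle,\qquad\Gamma(u)=\int_{-1/\epsilon}^{1/\epsilon}|\delta(t,u)|^2dt,\qquad\mathcal E(u)=\langle u,Hu\rangle.$$
Then $\langle g_0(u),u\rangle=\Gamma(u)$ and $\mathcal E(m)\le4\kappa$.

Suppose $\mathcal E(u_j)\le4\kappa$. Then $\|u_j\|\le2\sqrt{\kappa/\epsilon}$. Lemma 3(i) gives $\|R(tu_j)\|\le B:=3(\kappa/\epsilon)^{3/2}$ for $|t|\le1/\epsilon$. By Cauchy–Schwarz, $\|g_0(u_j)\|^2\le2B^2\Gamma(u_j)/\epsilon$. Since $\eta=\epsilon^2/(2B^2)$,
$$\mathcal E(u_{j+1})\le\mathcal E(u_j)-2\eta\Gamma(u_j)+\frac{2\eta^2B^2}{\epsilon^2}\Gamma(u_j)=\mathcal E(u_j)-\eta\Gamma(u_j).$$
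Induction and summation give
$$V(u_j)\le\mathcal E(m)\le V(m)+2\epsilon,\qquad\frac1J\sum_{j<J}\Gamma(u_j)\le\epsilon^3.\tag{4}$$

Let $\varphi_j$ be the characteristic function of $\xi(u_j)$. The definition of $R$ gives
$$\varphi_j'(t)+tV(u_j)\varphi_j(t)=\mathrm i\,\delta(t,u_j).$$
Solving this equation,
$$\varphi_j(t)-e^{-V(u_j)t^2/2}=\mathrm i\int_0^te^{-V(u_j)(t^2-s^2)/2}\delta(s,u_j)\,ds.$$
For $|t|\le1/\epsilon$, the modulus is at most $\sqrt{\Gamma(u_j)/\epsilon}$. By (4),
$$\sup_{|t|\le1/\epsilon}\Big|\frac1J\sum_{j<J}\big(\varphi_j(t)-e^{-V(u_j)t^2/2}\big)\Big|\le\epsilon.\tag{5}$$

*Step 2: the noisy iteration.* First run Algorithm 1 with $m$ in place of $\hat m$. Put $e_j=x_j-u_j-\sigma\gamma$. We show by induction that $\|e_j\|=o_p(1)$ for $j<J$, starting from $e_0=0$.

If the claim holds at $j$, then $\|x_j\|=O_p(1)$. Apply Lemma 3(ii) to the nonrandom vector $tu_j$ with $s=t\sigma$, and use Lemma 3(i) to account for $e_j$. Since $\Lambda_n=o(n)$ and $\bar\lambda\le\kappa$,
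$$\int_{-1/\epsilon}^{1/\epsilon}\big\|e^{t^2\sigma^2\bar\lambda/2}R(tx_j)-R(tu_j)\big\|^2dt=o_p(1).$$
Also $\mathrm E|\langle R(tu_j),\gamma\rangle|^2\le B^2/n$. Therefore
$$\int_{-1/\epsilon}^{1/\epsilon}\big|e^{t^2\sigma^2\bar\lambda/2}\langle R(tx_j),x_j\rangle-\delta(t,u_j)\big|^2dt=o_p(1).$$
Cauchy–Schwarz now gives $\|g_\sigma(x_j)-g_0(u_j)\|=o_p(1)$. As $\sigma_{\max}(H^{-1})\le1/\epsilon$, the claim holds at $j+1$.

In this version, $m-f=u_{j^*}+e_{j^*}$, and $e_{j^*}$ is independent of $W$. Its contribution satisfies $\mathrm E[\xi(e_{j^*})^2\mid\gamma,j^*]\le\kappa\|e_{j^*}\|^2$. Hence
$$\xi(m-f)=\xi(u_{j^*})+o_p(1).\tag{6}$$

*Step 3: replacing $m$ by $\hat m$.* Only this step uses constant effects. They imply $m_i=Y_i+\tau(1-\pi_i-D_i)$, and so $|\hat m-m|_2\le|\xi(m)|$.

By Pinsker's inequality, the total variation distance between $N(a,\sigma^2I)$ and $N(b,\sigma^2I)$ is at most $|a-b|_2/(2\sigma)$. The laws of $(W,\hat m+\sigma\gamma)$ and $(W,m+\sigma\gamma)$ therefore differ by at most $\mathrm E|\xi(m)|/(2\sigma)\le\sqrt\kappa\,\epsilon$.

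The error $\xi(m-f)$ is the same function of $(W,x_0,j^*)$ in both versions. Combining this with (5) and (6),
$$\limsup_n\sup_{y\in\mathcal Y^{\rm con}}\sup_{|t|\le1/\epsilon}\Big|\mathrm Ee^{\mathrm it\sqrt n(\hat\tau_\epsilon-\tau)}-\frac1J\sum_{j<J}e^{-V(u_j)t^2/2}\Big|\le(1+2\sqrt\kappa)\epsilon.\tag{7}$$

*Step 4: conclusion.* By a diagonal argument, choose $\epsilon_n\to0$ slowly enough that the double supremum in (7) tends to zero.

Take any sequence of populations. Every subsequence has a further subsequence along which $V(m)\to V_\infty$ and the law of $V(u_{j^*})$ converges. By (4), the limit is supported on $[0,V_\infty]$. Lévy's continuity theorem shows that the estimation error converges in law to an element of $\mathcal N(V_\infty)$. Since $\mathcal N(b)$ is continuous in $b$ for the Hausdorff distance induced by $\rho$, the uniform statement follows.

Finally, $ns_n^2$ is bounded and is at least $\max\{2,V(m)\}$. Hence $\hat\tau_{\epsilon_n}\pm z_{1-\alpha/2}s_n$ is honest on $\mathcal Y^{\rm con}$. ∎

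## Appendix D. Checking regularity conditions for the examples

**Independence.** A uniform element of $G$ has $r$-wise independent uniform coordinates if $G^\perp$ has no nonzero vector supported on at most $r$ points. The duals of the first- and second-order Reed–Muller codes have minimum weights 4 and 8 (MacWilliams and Sloane, 1977, Chapter 13). This covers Examples 1 and 3. Example 4 follows from polynomial interpolation.

In Example 2, a dual vector $\lambda$ satisfies
$$\sum_x\lambda_x=\sum_x\lambda_xx=\sum_x\lambda_xx^2=0.$$
The Vandermonde determinant excludes nonempty supports of size at most three. On a support of size four, the first equation forces two coefficients to be $1$ and two to be $-1$. Then $x_1+x_2=x_3+x_4$ and $x_1^2+x_2^2=x_3^2+x_4^2$. Hence $x_1x_2=x_3x_4$ and $\{x_1,x_2\}=\{x_3,x_4\}$, a contradiction.

**Chang's norm conditions.** Under pairwise independence with probability $\pi$, the matrix $\Omega$ is block diagonal by unit, with blocks
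$$\begin{pmatrix}(1-\pi)/\pi&-1\\-1&\pi/(1-\pi)\end{pmatrix}.$$
Its absolute column sums are bounded. Its spectral norm is 2 when $\pi=1/2$ and $5/2$ when $\pi=1/3$.

The Aronow–Samii bound matrix $\widetilde\Omega$ used by Chang is then diagonal, with entries $1/\pi$ and $1/(1-\pi)$. Its inverse-probability weighted version is also diagonal and bounded. The tensor $(\widetilde\Omega\otimes\widetilde\Omega)\circ\mathbf S$ has bounded entries and vanishes unless all four indices belong to one unit. Its absolute slice sums are therefore bounded. By Chang's Lemma 2, the tensor norm is at most the largest such sum, so it is $O(1)$.

**The quantity $\Lambda_n$.** The diagonal of $\Omega$ gives $|W_i|\le1+\sigma_{\max}(\Omega)$. For $\|A\|_F\le1$,
$$\mathrm E(W'AW)^2\le\mathrm E\big[|W|_2^2\,|AW|_2^2\big]\le n\big(1+\sigma_{\max}(\Omega)\big)^2\sigma_{\max}(\Sigma).$$
Thus $\sigma_{\max}(\Omega)=O(1)$ implies $\Lambda_n=O(n)$. Under 4-wise independence, the products $W_iW_j$ with $i\le j$ are bounded and pairwise uncorrelated, so $\Lambda_n=O(1)$.
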